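# The Exact Generalization Rate of (2,1)-Regularized Similarity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Ying learn a symmetric bilinear similarity by regularized hinge-loss minimization. They bound the true errors of the similarity and of the resulting linear classifier by the training error plus a remainder. With $m$ examples in dimension $d$, their remainder contains the factor $\sqrt{\ln d}$ for both the $L^1$-norm and the mixed $(2,1)$-norm. We show that this factor is necessary for the $L^1$-norm, and we determine what replaces it for the $(2,1)$-norm. Let $B$ be the ratio of the largest admissible similarity score to the margin. The worst-case generalization gap of the learnt similarity has exact order
$$B\sqrt{\frac{\ln(2+\log_m d)}{m}},$$
provided that $B$ exceeds an absolute constant, $m\ge B^3$, and this expression is at most one. The upper bound also holds for the classifier, and for it the bound is sharp in sufficiently high dimension. The rate is smaller than the Rademacher average of the norm ball allows. Our proof confines the learnt matrix to a cap of the ball cut off by a matrix of rank two, and shows that all such caps are small.

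## 1 Introduction

Many classifiers see their data only through a function that compares pairs of examples. In two-stage methods this function is learnt first and a classifier is then trained on top of it. One would like to know how much the training error of the first stage says about the final result.

Bellet, Habrard and Sebban [2] answered this question for bilinear similarities with Frobenius regularization, building on the good similarity functions of Balcan, Blum and Srebro [1]. Guo and Ying [10] extended the guarantee to arbitrary matrix norms. Their main new examples were two sparsity-inducing norms, the $L^1$-norm and the mixed $(2,1)$-norm. In both cases they obtained a remainder proportional to $\sqrt{\ln d/m}$.

In this paper we ask how far these two bounds can be improved, and we find that they behave very differently. For the $L^1$-norm the factor $\sqrt{\ln d}$ is attained by the algorithm. For the $(2,1)$-norm two features of the formulation reduce it. First, the similarity matrix is symmetric, so the penalty controls its columns as well as its rows. This lowers the Rademacher average of the norm ball to order $\sqrt{\ln\ln d/m}$, and no further. Second, the loss depends on the matrix only through its product with one vector. This lowers the gap of the algorithm to order $\sqrt{\ln(2+\log_m d)/m}$, and again no further. In particular, the dimension disappears from the rate when $d$ is polynomial in $m$.

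Section 2 states the results and Section 3 compares them with earlier work. Section 4 proves the upper bound. Sections 5 and 6 construct the examples for the similarity and for the classifier. Section 7 contains the Rademacher estimates, including the main geometric lemma. Section 8 lists what remains open.

## 2 Regularization Formulation and Main Results

We use the setting of [10]. Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be bounded and contain a nonzero point. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$. Put $\zeta=yx$, $\mu=\mathbb E\zeta$, $\hat\mu=\frac1m\sum_i\zeta_i$ and $h(t)=(1-t)_+$, and define
$$\Phi(w)=\mathbb E\,h(\zeta^Tw),\qquad \Phi_{\mathbf z}(w)=\frac1m\sum_ih(\zeta_i^Tw).$$
For a symmetric matrix $A$ and a margin $r>0$, the true and empirical errors of the similarity $x^TAx'$ are
$$\mathcal E(A)=\Phi(A\mu/r),\qquad \mathcal E_{\mathbf z}(A)=\Phi_{\mathbf z}(A\hat\mu/r).$$
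The error of a classifier $f$ is $\mathscr E(f)=\mathbb E\,h(yf(x))$, with empirical version $\mathscr E_{\mathbf z}(f)$. Given $\lambda>0$, the two stages are
$$A_{\mathbf z}\in\arg\min_{A=A^T}\ \mathcal E_{\mathbf z}(A)+\lambda\|A\|,\tag{1}$$
$$f_{\mathbf z}\in\arg\min\Big\{\mathscr E_{\mathbf z}(f):\ f(x)=\sum_j\alpha_jx_j^TA_{\mathbf z}x,\ \ \|\alpha\|_1\le 1/r\Big\}.\tag{2}$$
Our statements hold for every choice of minimizers. Unless we say otherwise, $\|A\|=\sum_k\|A_k\|_2$ is the $(2,1)$-norm, where $A_k$ is the $k$-th row. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\sigma_i$ are independent uniform signs.

Let $\mathcal B=\{A=A^T:\|A\|\le1\}$ and
$$X_*=\sup_{x,x'\in\mathcal X,\ A\in\mathcal B}x^TAx',\qquad \mathcal R_m=\mathbb E\sup_{x'\in\mathcal X,\ A\in\mathcal B}\frac1m\sum_i\sigma_i\zeta_i^TAx'.$$
We write
$$\beta=\frac1{\lambda r},\qquad B=\beta X_*.$$
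Comparison with $A=0$ gives $\|A_{\mathbf z}\|\le1/\lambda$, so $B$ bounds the similarity scores in units of the margin.

Guo and Ying [10, Theorems 1 and 2] show that each of $\mathcal E(A_{\mathbf z})-\mathcal E_{\mathbf z}(A_{\mathbf z})$ and $\mathscr E(f_{\mathbf z})-\mathcal E_{\mathbf z}(A_{\mathbf z})$ is, with probability at least $1-\delta$, at most
$$6\beta\mathcal R_m+2B\sqrt{2\ln(1/\delta)/m}.\tag{3}$$
For the $(2,1)$-norm they estimate [10, Example 3]
$$\mathcal R_m\le2\sup_{\mathcal X}\|x\|_2\,\sup_{\mathcal X}\|x\|_\infty\sqrt{e\ln(d+1)/m}.\tag{4}$$

Our rates are expressed through the function
$$\psi(t)=\ln\Big(2+\frac{\ln d}{\ln t}\Big),\qquad t\ge2.$$

**Theorem 1.** *Let $m\ge2B^2$ and $0<\delta<1$. With probability at least $1-\delta$, both $|\mathcal E(A_{\mathbf z})-\mathcal E_{\mathbf z}(A_{\mathbf z})|$ and $\mathscr E(f_{\mathbf z})-\mathcal E_{\mathbf z}(A_{\mathbf z})$ are at most*
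$$CB\sqrt{\frac{\psi(m/B^2)+\ln(2/\delta)}{m}}.$$

The next theorem is a lower bound for the output of (1) itself. Here and below, $\beta_0$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $d,m\ge2$, $\beta\ge\beta_0$ and $m\ge\beta^2\psi(m)$. There are a domain $\mathcal X\subset\mathbb R^d$ with $1\le X_*\le2$ and a distribution $\rho$ such that, with probability at least $c$,*
$$\mathcal E(A_{\mathbf z})-\mathcal E_{\mathbf z}(A_{\mathbf z})\ge c\beta\sqrt{\psi(m)/m}.$$

If $m\ge B^3$, then $\psi(m/B^2)\le2\psi(m)$. In that case the two theorems match, and at a fixed high confidence level the worst-case gap has order $B\sqrt{\psi(m)/m}$.

In high dimension the classification guarantee is sharp too. No change to the second stage can improve it, because the training error of the similarity can fall below the least possible hinge risk by the full remainder.

**Theorem 3.** *Let $m\ge2$. Put $L=\lfloor\frac14\log_md\rfloor$ for the $(2,1)$-norm, and $L=d$ for the $L^1$-norm $\|A\|=\sum_{k,l}|A_{kl}|$. Suppose that $\beta\ge\beta_0$, $L\ge\beta^5$ and $m\ge\beta^2\ln L$. For either norm there are a domain with $1\le X_*\le2$ and a distribution such that, with probability at least $1/2$,*
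$$\inf_{f:\mathcal X\to\mathbb R}\mathscr E(f)\ \ge\ \mathcal E_{\mathbf z}(A_{\mathbf z})+c\beta\sqrt{\frac{\ln L}{m}}.$$

For the $L^1$-norm this matches [10, Example 1] up to a constant.

Finally we estimate the two quantities in (3) for the $(2,1)$-norm. For $1\le k\le d$, let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ entries of $v$ that are largest in absolute value. Put
$$\omega_k(v)=k^{-1/4}\|v\|_{(k)},\qquad\omega(v)=\max_k\omega_k(v),\qquad J=\lfloor\log_2d\rfloor+1.$$
The norm $\omega$ is a version of the weak $\ell_4$ norm.

**Theorem 4.**

*(a) $\sup_{\mathcal X}\omega(x)^2\le X_*\le2\sup_{\mathcal X}\omega(x)^2$.*

*(b) $\mathcal R_m\le3\sup_{\mathcal X}\|x\|_4^2/\sqrt m$.*

*(c) $\mathcal R_m\le CX_*\sqrt{\ln J/m}$. For every $d\ge2$ and $m\ge\ln J$, some domain and distribution have $\mathcal R_m\ge cX_*\sqrt{\ln J/m}$.*

**Example 1.** Let $\mathcal X=\{x:\omega(x)\le1\}$. Then $1\le X_*\le2$, $\sup\|x\|_\infty=1$ and $\sup\|x\|_2=d^{1/4}$. By Theorem 4(a), every domain with $X_*\le2$ lies in $\sqrt2\,\mathcal X$, so our lower bounds apply to $\mathcal X$ after rescaling. For large $d$, in the range where Theorems 1 and 2 match, we have the following orders.

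(a) The bound (3) with the estimate (4) is $\beta\,d^{1/4}\sqrt{\ln d/m}$.

(b) The bound (3) with the exact worst-case value of $\mathcal R_m$ is $\beta\sqrt{\ln\ln d/m}$.

(c) The worst-case gap of $A_{\mathbf z}$ is $\beta\sqrt{\ln(2+\log_md)/m}$.

Two consequences are worth noting. Since $\|x\|_4^2\le\|x\|_2\|x\|_\infty$, Theorem 4(b) removes the logarithm from (4) on every domain. Also, taking $d=m$ in Example 1 shows that no estimate of $\mathcal R_m$ inserted into (3) can give Theorem 1.

## 3 Related Work

The closest work is [10], which contains no lower bound for the algorithm. For the related problem of $(2,1)$-regularized metric learning, Kar et al. [12] obtain an estimate of the same form as (4); see also Cao, Guo and Ying [6]. Maurer and Pontil [17] replace the logarithm of the number of groups in a group norm by the logarithm of a second moment. Applied to the rows of $A$, their bound does not use symmetry, and in Example 1 the second moment can be a power of $d$. Liu and Bellet [16] replace $\ln d$ by the logarithm of the number of iterations of a different, greedy algorithm. The analysis in [2] uses uniform stability [4] and a strongly convex penalty.

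Jain, Mason and Nowak [11] prove minimax lower bounds for learning positive semi-definite metrics from triplets under a $(2,1)$-norm constraint. These match their upper bounds up to polylogarithmic factors, so they do not address the factors studied here. Grønlund et al. [9] prove lower bounds for voting classifiers that are logarithmic in the number of base hypotheses, using random sign features. The noisy part of our example in Section 6 follows the same idea. It rests on the known fact that random sign polytopes contain large cubes [8, 15]. What we add there is the control of the regularized minimizer.

Several other ingredients are classical. The exponent $4$ in Theorem 4 is dual to the exponent in Littlewood's $4/3$ inequality [14], and Lemma 2 is a variant of the rearrangement estimates of Fournier [7] and of Blei and Fournier [3]. Measuring the distance to a minimizer by a subgradient of the penalty is standard in regularization theory [5]. So is writing a sum of norms as a minimum of weighted sums of squares [18]. The main new ingredient is the bound for rank-two caps in Lemma 4 and Proposition 1(b).

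## 4 Generalization Bounds for Similarity Learning

For $\mathcal K\subset\mathcal B$, define
$$\Gamma(\mathcal K)=\sup_{\omega(v_1),\dots,\omega(v_m)\le1}\ \mathbb E_\sigma\sup_{A\in\mathcal K,\ \omega(u)\le1}|V^TAu|,\qquad V=\frac1{\sqrt m}\sum_i\sigma_iv_i.$$
Let $Q$ be a symmetric matrix of rank at most two such that $\langle Q,A\rangle:=\operatorname{trace}(QA)\le\|A\|$ for all symmetric $A$. We call
$$\mathcal K(Q,\varepsilon)=\{A\in\mathcal B:\ \|A\|-\langle Q,A\rangle\le\varepsilon\}$$
a *rank-two cap*. The following estimates are proved in Section 7.

**Proposition 1.**

*(a) $|v^TAu|\le2\|A\|\,\omega(v)\omega(u)$ for all symmetric $A$, and $\Gamma(\mathcal B)\le C\sqrt{\ln J}$.*

*(b) Every rank-two cap with $0<\varepsilon\le1/2$ satisfies $\Gamma(\mathcal K(Q,\varepsilon))\le C\sqrt{\psi(1/\varepsilon)}$.*

We will also use the following consequence of $\ln d\ge(J-1)\ln2$ and $J/\ln J\ge\sqrt J$:
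$$2\le t\le CJ^{64}\quad\Longrightarrow\quad\psi(t)\ge c\ln J.\tag{5}$$

The errors and $B$ are unchanged by the substitutions $(A,\lambda,r)\to(tA,\lambda/t,tr)$ and $(x,r)\to(tx,t^2r)$. In this section we may therefore assume that $\lambda=1$ and $\sup_{\mathcal X}\omega=1$. Then $A_{\mathbf z}\in\mathcal B$, and $1/r=\beta\le B$ by Theorem 4(a).

**Proof of Theorem 1.** Put $n=m/B^2$ and $\tau=\sqrt{\ln(2/\delta)}$. There are three steps.

**Step 1: deviations on a fixed set.** For a nonrandom $\mathcal K\subset\mathcal B$, let
$$\Delta(\mathcal K)=\sup|\Phi(\beta Au)-\Phi_{\mathbf z}(\beta Au)|+\beta\sup|u^TA(\hat\mu-\mu)|,$$
where both suprema are over $A\in\mathcal K$ and $\omega(u)\le1$. Since $h$ is 1-Lipschitz, $|\mathcal E(A)-\mathcal E_{\mathbf z}(A)|\le\Delta(\mathcal K)$ for all $A\in\mathcal K$.

Next, $f_{\mathbf z}(x)=\beta x^TA_{\mathbf z}u$ for some $u$ with $\omega(u)\le1$. As observed in [10], the choice $\alpha_j=y_j/(mr)$ in (2) gives $\mathscr E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(A_{\mathbf z})$. Hence both quantities in the theorem are at most $\Delta(\mathcal K)$ whenever $A_{\mathbf z}\in\mathcal K$.

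Lemma 6 in the Appendix gives $\mathbb E\Delta(\mathcal K)\le6\beta\,\Gamma(\mathcal K)/\sqrt m$. By Proposition 1(a), replacing one example changes $\Delta(\mathcal K)$ by at most $8\beta/m$. McDiarmid's inequality (Lemma 5) now shows that, with probability at least $1-\delta/2$,
$$\Delta(\mathcal K)\le6(\Gamma(\mathcal K)+\tau)/\sqrt n.\tag{6}$$

**Step 2: the minimizer lies in a cap.** Let $A^*\in\mathcal B$ minimize $F(A)=\Phi(\beta A\mu)+\|A\|$ over symmetric matrices. By the sum and chain rules for finite convex functions, there is $g\in\partial\Phi(\beta A^*\mu)$ such that
$$Q=-\tfrac\beta2(g\mu^T+\mu g^T)$$
is a subgradient of the norm at $A^*$. That is, $\langle Q,A\rangle\le\|A\|$ for all symmetric $A$, with equality at $A^*$. The matrix $Q$ has rank at most two and does not depend on the sample. The subgradient inequality for $\Phi$ gives
$$F(A)-F(A^*)\ge-\langle Q,A-A^*\rangle+\|A\|-\|A^*\|=\|A\|-\langle Q,A\rangle.$$
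By (1), $F(A_{\mathbf z})-F(A^*)\le2\Delta(\mathcal B)$. Therefore $A_{\mathbf z}\in\mathcal K(Q,2\Delta(\mathcal B))$.

**Step 3: combining the estimates.** Suppose that $12(\Gamma(\mathcal B)+\tau)\le n^{1/4}$, and put $\varepsilon=n^{-1/4}\le1/2$. With probability at least $1-\delta$, (6) holds for both $\mathcal B$ and $\mathcal K(Q,\varepsilon)$. The first of these inequalities gives $A_{\mathbf z}\in\mathcal K(Q,\varepsilon)$. The second gives the theorem, by Proposition 1(b) and $\psi(n^{1/4})\le2\psi(n)$.

Suppose instead that $12(\Gamma(\mathcal B)+\tau)>n^{1/4}$. By Proposition 1(a), either $\tau\ge\sqrt{\ln J}$ or $n\le C\ln^2J$. In both cases $\Gamma(\mathcal B)\le C(\tau+\sqrt{\psi(n)})$, using (5) in the second. Then (6) with $\mathcal K=\mathcal B$ gives the theorem. ∎

## 5 Lower Bounds for Similarity Learning

In this section and the next we normalize $r=1$ and $\lambda=1/\beta$. The label $y$ is always a uniform sign. When we specify the law of $\zeta$, we take $\zeta$ independent of $y$ and set $x=y\zeta$.

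On blocks of very different sizes, the $(2,1)$-norm acts like the $\ell_1$-norm on diagonal matrices.

**Lemma 1.** *Let $N\ge3$ and $L\ge1$ be integers with $d\ge N^{4L}$, and put $\theta=2/(N-1)$. There is a $d\times L$ matrix $U$ with the following properties.*

*(a) For symmetric $A$, the matrix $M=U^TAU$ satisfies $\sum_j|M_{jj}|\le\|A\|$ and $\sum_{j\ne k}|M_{jk}|\le\theta\|A\|$.*

*(b) Every diagonal $M$ equals $U^TAU$ for some symmetric $A$ with $\|A\|=\sum_j|M_{jj}|$.*

*In particular, the domain $\mathcal X=U[-1,1]^L$ has $1\le X_*\le1+\theta\le2$.*

**Proof.** Choose disjoint sets $I_j$ of $n_j=N^{4(j-1)}$ coordinates, and let the columns of $U$ be $u_j=n_j^{-1/4}\mathbf 1_{I_j}$. With $a_j=\sum_{p\in I_j}\|A_p\|_2$, we have
$$|M_{jk}|\le n_j^{-1/4}a_j\|u_k\|_2=a_jN^{k-j}.$$
Using this for $k\le j$, together with the symmetry of $M$, gives (a). For (b), take $A=\sum_jM_{jj}u_ju_j^T/n_j$. ∎

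**Proof of Theorem 2.** Let $L=\lfloor\frac14\log_md\rfloor$, and let $L_0$ be a large absolute constant. If $L\le L_0$ then $\psi(m)\le C$, and Step 1 proves the theorem. If $L>L_0$ then $\ln L\le\psi(m)\le2\ln L$, and we use Step 2. In both cases $m\ge\beta_0^2\ln2$ is large.

**Step 1: an example in the plane.** Let $\mathcal X=[-1,1]^2\times\{0\}^{d-2}$, so that $1\le X_*\le\sqrt2$. A minimizer of (1) vanishes outside its upper left $2\times2$ block, so we may work in $\mathbb R^2$. Put $R=\beta/100\ge100$. Let $\zeta$ take the values
$$\zeta^+=(1,1/R),\qquad\zeta^-=(-1,1/R),\qquad\zeta^0=(1,1)$$
with probabilities $0.9$, $0.05$, $0.05$, and denote the sample frequencies by $\hat p_+,\hat p_-,\hat p_0$. By the central limit theorem, the event
$$1\le\sqrt m(\hat p_0-0.05)\le2,\qquad\sqrt m\,|\hat p_--0.05|\le0.04$$
has probability at least $c$. On this event all three frequencies are at least $0.04$, and $0.85\le\hat\mu_1\le1$ and $0<\hat\mu_2\le0.07$. Moreover, $\eta=\hat\mu-\mu$ satisfies $\eta_2\ge0.99/\sqrt m$ and $|\eta_1|\le\eta_2/12$.

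We first show that $A_{\mathbf z}\hat\mu=(0,R)$. The matrix
$$A^\circ=\frac R{\hat\mu_1}\begin{pmatrix}-\hat\mu_2/\hat\mu_1&1\\1&0\end{pmatrix}$$
has $A^\circ\hat\mu=(0,R)$, zero empirical error, and norm at most $3R$. Suppose that the largest of the three training losses of $A_{\mathbf z}$ is $t>0$. Then $A_{\mathbf z}+tA^\circ$ has zero empirical error. This saves at least $0.04t$ in error and adds at most $0.03t$ to the penalty, which is impossible. Hence $\mathcal E_{\mathbf z}(A_{\mathbf z})=0$ and $\|A_{\mathbf z}\|\le3R$.

It follows that $w=A_{\mathbf z}\hat\mu$ satisfies $w_2\ge R(1+|w_1|)$, and in particular $\|A_{\mathbf z}\|>2$. The matrix $A'=(R/w_2)(A_{\mathbf z}-w_1e_1e_1^T/\hat\mu_1)$ maps $\hat\mu$ to $(0,R)$, and
$$\|A'\|\le(R/w_2)(\|A_{\mathbf z}\|+2|w_1|).$$
This is less than $\|A_{\mathbf z}\|$ unless $w=(0,R)$. So $w=(0,R)$.

The second coordinate of this identity gives $(A_{\mathbf z})_{12}\ge R-3R(0.07)\ge3R/4$. Therefore
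$$(A_{\mathbf z}\eta)_1\ge\tfrac34R\eta_2-3R|\eta_1|\ge R\eta_2/2,\qquad|(A_{\mathbf z}\eta)_2|\le4R\eta_2.$$
Since $A_{\mathbf z}\mu=w-A_{\mathbf z}\eta$, the true loss at $\zeta^+$ is at least $(R/2-4)\eta_2$. Thus $\mathcal E(A_{\mathbf z})\ge R/(3\sqrt m)$, while $\mathcal E_{\mathbf z}(A_{\mathbf z})=0$.

**Step 2: an example on many blocks.** Apply Lemma 1 with $N=m$, so that $\theta\le3/m$. Put $R=\beta/4$ and $\zeta=U\xi$. Here $\xi\in\mathbb R^{L-1}\times\mathbb R$ has one of three equally likely types,
$$(\mathbf 1,0),\qquad(-\mathbf 1,1),\qquad\big(\tfrac3R\mathbf 1+\tfrac12s,\ 1\big),$$
where $s$ is a fresh uniform sign vector for each example. The mean of $\xi$ is $\nu=(\mathbf 1/R,\,2/3)$. We compare the true and empirical values of the objective at $A_{\mathbf z}$.

Let $M=U^TA_{\mathbf z}U$, $S=\sum_{j<L}M_{jj}$ and $T=M_{LL}$. By Lemma 1(a), $S+T\le\|A_{\mathbf z}\|\le\beta$. The true margins $\xi^TM\nu$ of the first two types are at most $S/R+\theta\beta$ and $2T/3-S/R+\theta\beta$. Since $\frac13h(t)\ge a(1-t)$ for $0\le a\le\frac13$,
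$$\mathcal E(A_{\mathbf z})\ge\frac{R+3/2}\beta\Big(1-\frac SR\Big)+\frac3{2\beta}\Big(1-\frac{2T}3+\frac SR\Big)-\theta\beta=\frac{R+3-S-T}\beta-\theta\beta.$$
Hence
$$\mathcal E(A_{\mathbf z})+\frac{\|A_{\mathbf z}\|}\beta\ge\frac{R+3}\beta-\frac{3\beta}m.\tag{7}$$

By Hoeffding's inequality, with probability at least $0.99$ the frequencies of the three types are all within $2/\sqrt m$ of $1/3$. Condition on such a sequence of types, and put $q=\lfloor\frac15\ln L\rfloor$. There are at least $m/4\ge q$ examples of the third type. By Lemma 7, for each $j<L$ the sum of their signs $s_j$ is at least $\sqrt{qm}/6$ with probability at least $L^{-1/2}$. These events are independent, so one of them occurs with probability at least $0.9$. For that $j$, the sample mean $\hat\nu$ of $\xi$ satisfies
$$\hat\nu_j\ge\frac1R-\frac5{\sqrt m}+\frac1{12}\sqrt{\frac qm}\ge\frac1R+\tau,\qquad\tau:=\frac1{24}\sqrt{\frac qm},$$
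because $L_0$ is large. Also $R\tau\le1$, because $m\ge\beta^2\ln L$.

Apply Lemma 1(b) to the diagonal matrix with entries $1/\hat\nu_j$ in position $j$, $2/\hat\nu_L$ in position $L$, and zero elsewhere. This matrix maps $\hat\nu$ to $e_j+2e_L$, so every training margin is at least one. By (1),
$$\mathcal E_{\mathbf z}(A_{\mathbf z})+\frac{\|A_{\mathbf z}\|}\beta\le\frac1\beta\Big(\frac1{\hat\nu_j}+\frac2{\hat\nu_L}\Big)\le\frac1\beta\Big(R-\frac{R^2\tau}2+3+\frac C{\sqrt m}\Big).$$
Subtracting this from (7) and using $\beta\le\sqrt m$, we obtain
$$\mathcal E(A_{\mathbf z})-\mathcal E_{\mathbf z}(A_{\mathbf z})\ge\frac{\beta\tau}{32}-\frac C{\sqrt m}\ge c\beta\sqrt{\frac{\ln L}m}.\qquad∎$$

## 6 Limits of Guaranteed Classification

**Proof of Theorem 3.** For the $(2,1)$-norm, take $U$ from Lemma 1 with $N=m$, so that $\theta\le3/m$. For the $L^1$-norm, take $U=I$ and $\theta=0$. In both cases let $\mathcal X=U[-1,1]^L$. We use only Lemma 1(b) and the inequality $\sum_{j,k}|(U^TAU)_{jk}|\le(1+\theta)\|A\|$, which hold for both norms. Put
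$$R=\beta/32,\qquad q=\lfloor\tfrac15\ln L\rfloor,\qquad n=\lfloor qR^2/36\rfloor.$$
The hypotheses give $1\le q\le n\le m/3$ and $n\ge c\beta^2\ln L$.

**Step 1: the distribution.** Draw $s^1,\dots,s^L$ independently and uniformly from $\{-1,1\}^n$. For a fixed $t$ with $\|t\|_1=1$, Lemma 7 shows that $\max_jt^Ts^j<2/R$ has probability at most $e^{-\sqrt L}$. The unit sphere of $\ell_1^n$ has a $(1/R)$-net of size at most $(3R)^n$. Since $L\ge\beta^5$ is large,
$$n\ln(3R)\le L^{2/5}\ln^2L<\sqrt L.$$
We can therefore fix vectors $s^j$ with $\max_jt^Ts^j\ge\|t\|_1/R$ for all $t$. By separation,
$$[-1,1]^n\subset R\cdot\operatorname{conv}\{s^1,\dots,s^L\}.\tag{8}$$

For $1\le a\le n$, let $\xi^a=(s^1_a,\dots,s^L_a)$. An example has one of three equally likely types:
$$x=yU\mathbf 1,\qquad x=yU\mathbf 1/R,\qquad x=U\xi^a,$$
where $a$ is uniform and independent of $y$. Since $h(t)+h(-t)\ge2$, the third type alone gives $\mathscr E(f)\ge1/3$ for every $f$.

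**Step 2: a typical sample.** Let $\hat p_1,\hat p_2,\hat p_3$ be the frequencies of the types. Let $S_a$ be the sum of the labels of the third-type examples with index $a$, and put $g=\frac1m\sum_a|S_a|$. Then $\hat\mu=U\hat\nu$, where
$$\hat\nu_j=\bar\nu+\frac1m\sum_aS_as^j_a,\qquad\bar\nu=\hat p_1+\hat p_2/R.$$
With $v=m/(3n)\ge1$, we have $\mathbb ES_a^2=v$ and $\mathbb ES_a^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|S_a|\ge\sqrt v/2$, so $\mathbb Eg\ge\sqrt{n/(12m)}$. By Lemma 5, the inequalities
$$\max_i|\hat p_i-\tfrac13|\le\frac2{\sqrt m},\qquad\max_j|\hat\nu_j-\bar\nu|\le\eta:=2\sqrt{\frac{\ln L}m},\qquad g\ge\sqrt{\frac n{12m}}-\frac3{\sqrt m}$$
all hold with probability at least $1-6e^{-8}-2/L-e^{-9/2}\ge1/2$. Assume that they hold. Since $\eta\le2/\beta$, we have $\bar\nu-\eta\ge1/4$ and $\hat p_2\ge1/4$.

**Step 3: the training error.** For any predictor, the third-type examples contribute at least $\hat p_3-g$ to the empirical error. Equality holds if the prediction at $U\xi^a$ is $\operatorname{sign}S_a$ for every $a$.

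By (8), there is $w^\circ\ge0$ with $\sum_jw_j^\circ=R$ and $(\xi^a)^Tw^\circ=\operatorname{sign}S_a$ for all $a$. Applying Lemma 1(b) to $\operatorname{diag}(w_j^\circ/\hat\nu_j)$ gives a matrix $A^\circ$ with
$$\mathcal E_{\mathbf z}(A^\circ)=\hat p_3-g,\qquad\|A^\circ\|\le R/(\bar\nu-\eta).$$

Let $D=\mathcal E_{\mathbf z}(A_{\mathbf z})-(\hat p_3-g)\ge0$ and $w=U^TA_{\mathbf z}U\hat\nu$. The second-type examples give $D\ge\frac14(1-\|w\|_1/R)$. Hence
$$R(1-4D)\le\|w\|_1\le(1+\theta)(\bar\nu+\eta)\|A_{\mathbf z}\|.$$
By the minimality of $A_{\mathbf z}$,
$$D\le\frac{\|A^\circ\|-\|A_{\mathbf z}\|}\beta\le\frac1{32}\Big(\frac1{\bar\nu-\eta}-\frac{1-4D}{(1+\theta)(\bar\nu+\eta)}\Big)\le C(\eta+\theta)+\frac D2.$$
Thus $D\le C\sqrt{\ln L/m}$, and
$$\mathcal E_{\mathbf z}(A_{\mathbf z})\le\frac13-\sqrt{\frac n{12m}}+C\sqrt{\frac{\ln L}m}\le\frac13-c\beta\sqrt{\frac{\ln L}m}$$
for $\beta\ge\beta_0$. ∎

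## 7 Estimating Rademacher Averages

It remains to prove Proposition 1 and Theorem 4. The $k$-th largest absolute entry of $v$ is at most $k^{-1/4}\omega(v)$, and $\sum_{k\le d}1/k\le J$. Together with Hölder's inequality, this gives
$$\omega(v)\le\|v\|_4\le J^{1/4}\omega(v).\tag{9}$$
Let $\mathcal D=\{1,2,4,\dots,2^{J-1}\}$. Since $\|v\|_{(k)}^2/k$ is nonincreasing in $k$,
$$\omega_n(v)\le2\omega_k(v)\qquad\text{for }k\in\mathcal D,\ k\le n<2k,\ n\le d.\tag{10}$$

**Lemma 2.** *For symmetric $A$, let $n_A(t)=\#\{k:\|A_k\|_2>t\}$. With the convention $\omega_0=0$,*
$$|v^TAu|\le2\omega(u)\int_0^\infty n_A(t)\,\omega_{n_A(t)}(v)\,dt\le2\|A\|\,\omega(v)\omega(u).$$

**Proof.** Order the coordinates so that the row norms decrease. By symmetry,
$$v^TAu=\sum_k\Big(v_k\sum_{l\le k}A_{kl}u_l+u_k\sum_{l<k}A_{kl}v_l\Big).$$
The absolute value of the $k$-th term is at most $\|A_k\|_2\,p_k$, where $p_k=|v_k|\,\|u\|_{(k)}+|u_k|\,\|v\|_{(k)}$. Now
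$$\sum_k\|A_k\|_2\,p_k=\int_0^\infty\sum_{k\le n_A(t)}p_k\,dt,\qquad\sum_{k\le n}p_k\le2\sqrt n\,\|v\|_{(n)}\|u\|_{(n)}=2n\,\omega_n(v)\omega_n(u).$$
This proves the first inequality. The second follows from $\int_0^\infty n_A(t)\,dt=\|A\|$. ∎

For the rest of this section, $V=m^{-1/2}\sum_i\sigma_iv_i$ with fixed vectors satisfying $\omega(v_i)\le1$.

**Lemma 3.** *For $1\le k\le d$ and $L\ge1$, we have $\mathbb E\big(\omega_k(V)-3-2\sqrt{\ln L}\big)_+^2\le2L^{-2}$.*

**Proof.** Write $v_i=v_i'+v_i''$, where $v_i'$ keeps the $k$ largest absolute entries of $v_i$, and split $V=V'+V''$ accordingly. Then $\|v_i'\|_2\le k^{1/4}$ and $\|v_i''\|_8^8\le\sum_{l>k}l^{-2}\le1/k$. Lemma 6(c) gives $\mathbb E\|V'\|_2\le k^{1/4}$ and $\mathbb E\|V''\|_8\le(105/k)^{1/8}$. Since
$$\|V\|_{(k)}\le\|V'\|_2+k^{3/8}\|V''\|_8,$$
we get $\mathbb E\omega_k(V)\le1+105^{1/8}<3$.

Changing one sign changes $\omega_k(V)$ by at most $2/\sqrt m$. By Lemma 5, $\mathbb P(\omega_k(V)>3+2\sqrt{\ln L}+t)\le L^{-2}e^{-t^2/2}$ for $t\ge0$. Integrating against $2t\,dt$ completes the proof. ∎

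**Proof of Proposition 1(a) and Theorem 4.** By (10) and Lemma 3 with $L=J$,
$$\mathbb E\,\omega(V)\le2\,\mathbb E\max_{k\in\mathcal D}\omega_k(V)\le2\big(3+2\sqrt{\ln J}+\sqrt2\big)\le C\sqrt{\ln J}.\tag{11}$$
Together with Lemma 2, this proves Proposition 1(a).

Lemma 2 also gives the upper bound in Theorem 4(a). For the lower bound, let $v$ keep the $k$ largest absolute entries of $x\ne0$, and take $A=vv^T$. Then $x^TAx=\|v\|_2^4$ and $\|A\|=\|v\|_1\|v\|_2\le\sqrt k\|v\|_2^2$. So $X_*\ge\omega_k(x)^2$.

Part (b) follows from Lemma 2, (9) and Lemma 6(c), because $2\cdot3^{1/4}<3$. The upper bound in (c) follows from (a) and Proposition 1(a).

For the lower bound in (c), let $L=\lfloor\log_{81}d\rfloor$. If $L<e^5$, then $J$ is bounded and $\mathcal X=\{e_1\}$ suffices. Otherwise use Lemma 1 with $N=3$, and let $\zeta=U\xi$ with $\xi$ uniform on $\{-1,1\}^L$. Taking $x'=U\mathbf 1$ and $M=\pm e_je_j^T$, and applying Lemma 7, gives
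$$\mathcal R_m\ge\mathbb E\max_{j\le L}\Big|\frac1m\sum_i\sigma_i\xi_{ij}\Big|\ge c\sqrt{\frac{\ln L}m}\ge c\sqrt{\frac{\ln J}m}.\qquad∎$$

The iterated logarithm in (11) arises because a matrix in $\mathcal B$ can put its mass on any one of $J$ scales. The next lemma shows that a rank-two cap offers only about $1+\ln d/\ln(1/\varepsilon)$ such choices.

**Lemma 4.** *Let $\Lambda=\varepsilon^{-1/8}\ge J^8$ and $L=\lceil\ln d/\ln\Lambda\rceil+1$. For any $A^1,\dots,A^J$ in a rank-two cap $\mathcal K(Q,\varepsilon)$, there are $G^1,\dots,G^J\in\mathcal B$ such that*

*(a) $|v^T(A^j-G^j)u|\le2J^{-3/4}\omega(v)\omega(u)$ for all $j$, $u$ and $v$;*

*(b) $\sum_k\max_j\|G^j_k\|_2\le10L$.*

**Proof.** Put $a^j_k=\|A^j_k\|_2$ and $b=\sum_ja^j$, so that $\|b\|_1\le J$. We ignore coordinates with $b_k=0$, since the corresponding rows and columns of every $A^j$ vanish. Define
$$G^j_{kl}=\begin{cases}A^j_{kl}&\text{if }\Lambda^{-1}\le b_l/b_k\le\Lambda,\\0&\text{otherwise.}\end{cases}$$
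Then $G^j\in\mathcal B$.

**Step 1: the deleted entries.** Let $\omega(u),\omega(v)\le1$. The set $\{l:b_l>\Lambda b_k\}$ has at most $J/(\Lambda b_k)$ elements. On this set $u$ and $v$ have Euclidean norm at most $(J/(\Lambda b_k))^{1/4}$. Using symmetry, the bound $\|A_k^j\|_2\le b_k$, Hölder's inequality and (9), we get
$$\begin{aligned}|v^T(A^j-G^j)u|&\le\sum_k\sum_{l:\,b_l>\Lambda b_k}|A^j_{kl}|\,(|v_ku_l|+|u_kv_l|)\\&\le(J/\Lambda)^{1/4}\sum_kb_k^{3/4}(|v_k|+|u_k|)\le2J^{5/4}\Lambda^{-1/4}.\end{aligned}$$
This proves (a).

**Step 2: a matrix in the cap is nearly determined by its row norms.** Let $H(s,t)=2st/(s+t)$, with $H(0,0)=0$. For a vector $a\ge0$, put
$$\Psi(a)=\sum_{k,l}Q_{kl}^2H(a_k,a_l).$$
Let $M$ be symmetric, with $M_k=0$ whenever $a_k=0$. Reading $0/0$ as $0$, the Cauchy–Schwarz inequality gives
$$\|M\|^2\le\|a\|_1\sum_k\frac{\|M_k\|_2^2}{a_k}=\|a\|_1\sum_{k,l}\frac{M_{kl}^2}{H(a_k,a_l)}.\tag{12}$$
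For $M_{kl}=Q_{kl}H(a_k,a_l)$ we obtain $\Psi(a)^2=\langle Q,M\rangle^2\le\|M\|^2\le\|a\|_1\Psi(a)$. Thus $\Psi(a)\le\|a\|_1$ for every $a\ge0$.

Let $E^j_{kl}=A^j_{kl}-Q_{kl}H(a^j_k,a^j_l)$. Expanding the square, and using the equality in (12) for $M=A^j$, gives
$$\sum_{k,l}\frac{(E^j_{kl})^2}{H(a_k^j,a_l^j)}+\big(\|a^j\|_1-\Psi(a^j)\big)=2\big(\|A^j\|-\langle Q,A^j\rangle\big)\le2\varepsilon.$$
Both terms on the left are nonnegative. By (12) and $\Psi(b)\le\|b\|_1=\sum_j\|a^j\|_1$, it follows that
$$\|E^j\|\le\sqrt{2\varepsilon},\qquad\Psi(b)-\sum_j\Psi(a^j)\le2J\varepsilon.\tag{13}$$

**Step 3: the ratios $t^j_k=a^j_k/b_k$ vary little along $Q$.** Direct computation gives
$$\frac{2(b_l^2a_k^j+b_k^2a_l^j)}{(b_k+b_l)^2}-H(a_k^j,a_l^j)=\frac{2b_k^2b_l^2(t_k^j-t_l^j)^2}{(b_k+b_l)^2(a_k^j+a_l^j)}\ge\frac{2b_k^2b_l^2}{(b_k+b_l)^3}(t_k^j-t_l^j)^2.\tag{14}$$
The sum over $j$ of the first fraction is $H(b_k,b_l)$.

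Partition the coordinates into the windows
$$W_s=\{k:\ J\Lambda^{-s-1}<b_k\le J\Lambda^{-s}\},\qquad s=0,1,2,\dots$$
For $k\in W_s$, let $N(k)=W_{s-1}\cup W_s\cup W_{s+1}$, with $W_{-1}=\emptyset$. The row $G_k^j$ is supported in $N(k)$. For $l\in N(k)$ we have $\Lambda^{-2}\le b_l/b_k\le\Lambda^2$, so the last coefficient in (14) is at least $b_k/(4\Lambda^4)$. Multiply (14) by $Q_{kl}^2$, sum, and use (13). This yields
$$\sum_{j,k}b_k\sum_{l\in N(k)}Q_{kl}^2(t_k^j-t_l^j)^2\le8J\varepsilon\Lambda^4=8J\Lambda^{-4}.\tag{15}$$

**Step 4: using the rank.** Define
$$\gamma_k^2=\sum_{l\in N(k)}Q_{kl}^2,\qquad\kappa_k=\min(1,2\gamma_k),\qquad g_k^j=\frac{\kappa_kb_k}{\gamma_k^2}\sum_{l\in N(k)}Q_{kl}^2t_l^j,$$
with $g_k^j=0$ if $\gamma_k=0$. Since $H(s,t)\le2s$, we have $\|G_k^j\|_2\le2\gamma_ka_k^j+\|E_k^j\|_2$. Also $\|G_k^j\|_2\le a_k^j$. Hence
$$\|G_k^j\|_2\le\kappa_ka_k^j+\|E_k^j\|_2.\tag{16}$$
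Jensen's inequality and $\kappa_k\le2\gamma_k$ give
$$|\kappa_ka_k^j-g_k^j|\le2b_k\Big(\sum_{l\in N(k)}Q_{kl}^2(t_k^j-t_l^j)^2\Big)^{1/2}.$$
Since $\sum_{j,k}b_k\le J^2$, the Cauchy–Schwarz inequality and (15) now give
$$\sum_{j,k}|\kappa_ka_k^j-g_k^j|\le2J\sqrt{8J}\,\Lambda^{-2}\le1.\tag{17}$$
In particular $\|g^j\|_1\le2$ for every $j$.

Fix a window $W_s$. The set $N(k)$ is the same for all $k\in W_s$. So the restriction of $g^j$ to $W_s$ is obtained from $t^j$ by applying a submatrix of $(Q_{kl}^2)$ and then a diagonal matrix, neither of which depends on $j$. Because $Q$ has rank at most two, $(Q_{kl}^2)$ has rank at most four. The $J$ restrictions therefore span a space of dimension at most four.

As in Auerbach's lemma, choose from these restrictions a basis of their span with the largest absolute determinant. By Cramer's rule, every restriction is a combination of the basis vectors with coefficients in $[-1,1]$. Hence
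$$\sum_{k\in W_s}\max_j|g_k^j|\le4\cdot2=8.$$

By (13), (16) and (17), the windows $W_0,\dots,W_{L-1}$ contribute at most $8L+1+J\sqrt{2\varepsilon}\le8L+2$ to the sum in (b). Every other coordinate has $b_k\le J\Lambda^{-L}\le1/d$, so together they contribute at most $1$. Since $L\ge2$, (b) follows. ∎

**Proof of Proposition 1(b).** If $1/\varepsilon<J^{64}$, the claim follows from part (a) and (5). Otherwise Lemma 4 applies, and its parameter satisfies $\ln2\le\ln L\le3\psi(1/\varepsilon)$.

Take independent copies $V^1,\dots,V^J$ of $V$. For each $j$, choose $A^j$ in the cap and $u^j$ with $\omega(u^j)\le1$ so as to maximize $|(V^j)^TA^ju^j|$. It suffices to bound the expectation of the average of these $J$ maxima.

Let $G^j$ be given by Lemma 4. By Lemma 4(a) and (11), replacing $A^j$ by $G^j$ changes this expectation by at most $CJ^{-3/4}\sqrt{\ln J}\le C$.

Put $s=3+2\sqrt{\ln L}$ and
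$$Y_k^j=(\omega_k(V^j)-s)_+,\qquad T=\max_{k\in\mathcal D}\frac1J\sum_jY_k^j.$$
The copies are independent and $|\mathcal D|=J$. So Lemma 3 gives
$$\mathbb ET\le\max_{k\in\mathcal D}\mathbb EY_k^1+\Big(\sum_{k\in\mathcal D}\frac{\operatorname{Var}Y_k^1}J\Big)^{1/2}\le\frac{2\sqrt2}L.\tag{18}$$

Write $n_j=n_{G^j}$ and $\bar n(t)=\#\{k:\max_j\|G_k^j\|_2>t\}$. Then $n_j\le\bar n$ and $\int_0^\infty n_j\le1$, and Lemma 4(b) gives $\int_0^\infty\bar n\le10L$. By (10),
$$n_j(t)\,\omega_{n_j(t)}(V^j)\le2s\,n_j(t)+4\sum_{k\in\mathcal D,\ k\le\bar n(t)}k\,Y_k^j.$$
The average over $j$ of the last term is at most $8\bar n(t)T$. Integrating and applying Lemma 2, we find
$$\frac1J\sum_j|(V^j)^TG^ju^j|\le4s+160LT.$$
By (18), the expectation of the right side is at most $C\sqrt{\ln L}\le C\sqrt{\psi(1/\varepsilon)}$. ∎

## 8 Conclusion

We determined the worst-case generalization gap of $(2,1)$-regularized similarity learning up to absolute constants in the range described after Theorem 2. It has order $B\sqrt{\ln(2+\log_md)/m}$. The same remainder guarantees the resulting classifier. For the $L^1$-norm, by contrast, the remainder of Guo and Ying cannot be improved when $d\ge\beta^5$.

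Some questions remain. First, for the $(2,1)$-norm our lower bound for the classifier requires $\log_md$ to be at least of order $\beta^5$. Below that threshold we have not determined how the classifier's remainder depends on $B$. Second, Theorems 1 and 2 match for $m\ge B^{2+a}$ with any fixed $a>0$, with constants depending on $a$, but they may differ when $m=B^{2+o(1)}$. Finally, our absolute constants are very large, and we have not tried to optimize them.

## Appendix

We collect the probabilistic facts used above.

**Lemma 5** (McDiarmid [19]). *Let $Z$ be a function of $m$ independent variables that changes by at most $a$ when one variable is changed. Then $\mathbb P(Z-\mathbb EZ\ge t)\le\exp(-2t^2/(ma^2))$ for $t\ge0$.*

Hoeffding's inequality is the case where $Z$ is a sum.

**Lemma 6** (symmetrization, contraction and Khinchin's inequality; see [13]). *For a bounded set $S\subset\mathbb R^d$, let $R(S)=\mathbb E\sup_{w\in S}|\frac1m\sum_i\sigma_i\zeta_i^Tw|$. Then:*

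*(a) $\mathbb E\sup_{w\in S}|w^T(\hat\mu-\mu)|\le2R(S)$.*

*(b) $\mathbb E\sup_{w\in S}|\Phi(w)-\Phi_{\mathbf z}(w)|\le4R(S)$.*

*(c) For even $p$ and fixed vectors $v_i$, $\ \mathbb E\|m^{-1/2}\sum_i\sigma_iv_i\|_p^p\le(p-1)!!\,\max_i\|v_i\|_p^p$.*

Part (c) follows by applying the scalar inequality $\mathbb E(\sum_i\sigma_it_i)^p\le(p-1)!!\,\|t\|_2^p$ to each coordinate, and then Jensen's inequality.

**Lemma 7.** *For $t\in\mathbb R^n$ and an integer $1\le q\le n$,*
$$\mathbb P\Big(\sum_i\sigma_it_i\ge\tfrac13\sqrt{q/n}\,\|t\|_1\Big)\ge11^{-q}.$$
*If $q=\lfloor\frac15\ln L\rfloor$, the right side is at least $L^{-1/2}$.*

**Proof.** Split the coordinates into $q$ blocks of size at most $2n/q$. The signed sum $Z$ over a block $I$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P(Z\ge\frac12\|t_I\|_2)\ge3/32>1/11$. Also $\frac12\|t_I\|_2\ge\frac13\sqrt{q/n}\,\|t_I\|_1$. The blocks are independent, which proves the first claim. The second follows from $\ln11<5/2$. ∎
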